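# Relaxing the Dual Tolerance Does Not Help: Lower Bounds for Game Stationarity in Federated One-Point-Concave Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

For federated nonconvex-one-point-concave minimax problems, the FESS-GDA algorithm of Shen et al. (2024) reaches primal residual $\epsilon$ and dual residual $\epsilon^2$ with $O(\epsilon^{-4})$ rounds and $O(\epsilon^{-8})$ samples. For concave problems, accepting a larger dual residual gives polynomial savings. We prove that one-point concavity allows no such savings. Every randomized algorithm needs $\tilde\Omega(\epsilon^{-4})$ rounds even if the dual residual may be as large as $1/\mathrm{polylog}(1/\epsilon)$. Under concavity, that task takes $\tilde O(\epsilon^{-2})$ gradients. We also prove that making both residuals at most $\epsilon$ requires $\tilde\Omega(\epsilon^{-8})$ samples. These results determine the round and sample complexity of game stationarity for this class, up to logarithmic factors.

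## 1 INTRODUCTION

One-point concavity asks for the concavity inequality only between an arbitrary point and a maximizer. It is a standard relaxation in federated minimax optimization (Deng and Mahdavi, 2021; Sharma et al., 2022, 2023). In unconstrained minimization, its analogue costs little, since star-convex functions admit nearly the accelerated convex rate (Hinder et al., 2020).

Shen et al. (2024) analyze the stationarity of the objective $f$ itself, also called game stationarity. For nonconvex-one-point-concave (NC-1PC) problems, they obtain an $(\epsilon,\epsilon^2)$-stationary point. For nonconvex-concave (NC-C) problems, they relax the dual tolerance to $\epsilon$ and obtain better rates by adding a quadratic regularizer. This regularizer can destroy one-point concavity. We therefore ask: **Can any algorithm turn a larger dual tolerance into fewer rounds or samples for NC-1PC problems?**

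**Table 1.** Complexity of finding an $(\epsilon,\epsilon_2)$-stationary point of $f$. A dagger marks a count of exact, centralized gradients.

| Class | Result | $\epsilon_2$ | Per-client samples | Rounds |
|---|---|---|---|---|
| NC-C | Shen et al. (2024) | $\epsilon$ | $O(m^{-1}\epsilon^{-6})$ | $O(\epsilon^{-3})$ |
| NC-C | Pan et al. (2026) | $\epsilon$ | | $\Theta(\epsilon^{-5/2})^\dagger$ |
| NC-C | Ostrovskii et al. (2021) | $1/\mathrm{polylog}$ | | $\tilde O(\epsilon^{-2})^\dagger$ |
| NC-1PC | Shen et al. (2024) | $\epsilon^2$ | $O(m^{-1}\epsilon^{-8})$ | $O(\epsilon^{-4})$ |
| NC-1PC | **Theorem 3.1** | $1/\mathrm{polylog}$ | | $\tilde\Omega(\epsilon^{-4})$ |
| NC-1PC | **Theorem 3.2** | $\epsilon$ | $\tilde\Omega(m^{-1}\epsilon^{-8})$ | |

### 1.1 Problem Setting

There are $M$ clients, who jointly solve
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in Y}\ f(x,y)=\frac1M\sum_{i=1}^Mf_i(x,y),\qquad f_i=\mathbb E_\zeta f_i(\cdot\,;\zeta).$$

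### 1.2 Contributions

- We prove that the round complexity is $\tilde\Theta(\epsilon^{-4})$ for **every** dual tolerance between $\epsilon^2$ and $1/\mathrm{polylog}(1/\epsilon)$. The lower bound allows any number of local updates.
- We prove that $\epsilon$-stationarity of $f$ has per-client sample complexity $\tilde\Theta(m^{-1}\epsilon^{-8})$. The lower bound holds even for identical clients.

Both lower bounds cover all randomized first-order algorithms.

### 1.3 Related Works

**Nonconvex-Concave.** Pan et al. (2026) show that the deterministic complexity is $\Theta(\epsilon^{-5/2})$ for game stationarity and $\Theta(\epsilon^{-3})$ for Moreau-envelope stationarity. Zhang et al. (2026) and Wu et al. (2026) give lower bounds for zero-respecting methods, including $\Omega(\epsilon^{-6})$ samples for the Moreau criterion. To our knowledge, the inherited $\Omega(\epsilon^{-5/2})$ is the best published exact-gradient lower bound for our problem.

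**Chain constructions.** We use the zero-chains of Carmon et al. (2020) and the Bernoulli oracle, random rotation and soft projection of Arjevani et al. (2023). Assigning alternate links to different clients follows Arjevani and Shamir (2015). Our value function joins Nemirovski-type maxima in stages, in the spirit of the $\epsilon^{-4}$ bound of Li and Pan (2026) for nonsmooth weakly convex minimization. Long-range links that hide their far endpoint also appear, for convex-concave problems, in arXiv:2612.50851.

**General minimax problems.** Lemma B.1 is a version of the path construction of Hirsch et al. (1989); see also Babichenko (2016). Lemma B.2 adapts the grid of quadratic regularizers of Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026). We prove the versions we need, but claim no novelty for these two ideas.

## 2 PRELIMINARIES

**Notations.** Norms are Euclidean unless indicated. We write $\Phi(x)=\max_{y\in Y}f(x,y)$, and $P_Y$ for the projection onto $Y$. We work under the assumptions of Shen et al. (2024), with an explicit initial gap.

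**Assumption 2.1 (Smoothness, noise and heterogeneity).** Each $\nabla f_i$ is $l$-Lipschitz. Sample gradients are unbiased with variance at most $\sigma^2$. Moreover, $\|\nabla f_i-\nabla f\|\le\sigma_G$ everywhere.

**Assumption 2.2 (Domain and gap).** The set $Y\ni0$ is convex and compact, with diameter at most $D$. Also $\|\nabla_yf\|\le G_y$ and $\Phi(0)-\inf_xf(x,0)\le\Delta$.

**Assumption 2.3 (One-point concavity).** For each $x$ there is a maximizer $y^*(x)$ of $f(x,\cdot)$ such that
$$f(x,y^*(x))\le f(x,y)+\langle\nabla_yf(x,y),y^*(x)-y\rangle\qquad\text{for all }y\in Y.$$

**Definition 2.1 (Stationarity of $f$).** A pair $(x,y)$ is $(\epsilon_1,\epsilon_2)$-stationary if
$$\|\nabla_xf(x,y)\|\le\epsilon_1,\qquad l\,\|P_Y(y+\nabla_yf(x,y)/l)-y\|\le\epsilon_2.$$
It is $\epsilon$-stationary if this holds with $\epsilon_1=\epsilon_2=\epsilon$.

## 3 LOWER BOUNDS

### 3.1 Algorithms

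An algorithm runs for $T$ rounds. In each round, $m$ clients are selected independently of the instance. Each selected client makes $K$ adaptive queries in $\mathbb R^{d_1}\times Y$. A query returns the value and gradient of a fresh sample function. All information is shared at the end of the round. Queries and output may depend arbitrarily on the available information and a random seed.

### 3.2 Complexity

Fix positive $l,D,\Delta,G_y,\sigma,\sigma_G$, and let $\epsilon$ be sufficiently small. Below, $C$ is an absolute constant, and an instance is a problem satisfying Assumptions 2.1–2.3. The proofs are in the supplementary material.

#### 3.2.1 Communication Complexity

**Theorem 3.1.** *Let $M\ge2$, let $m$ and $K$ be arbitrary, and let $T\le\epsilon^{-4}\log^{-C}(1/\epsilon)$. For every algorithm there is a noiseless instance on which, with probability at least $3/4$, the output is not $(\epsilon,\log^{-C}(1/\epsilon))$-stationary. For $M=1$, the same holds with the total number of queries in place of $T$.*

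#### 3.2.2 Sample Complexity

**Theorem 3.2.** *Let $mKT\le\epsilon^{-8}\log^{-C}(1/\epsilon)$. For every algorithm there is an instance with identical clients on which, with probability at least $3/4$, the output is not $\epsilon$-stationary.*

By Markov's inequality, both theorems also exclude guarantees in expectation, after the tolerances are divided by four.

For the upper bound, suppose that $m=M$ or that the clients are identical. Theorem 3.2 of Shen et al. (2024) shows that FESS-GDA finds an $(\epsilon,\epsilon^2)$-stationary point in expectation, using $O(\epsilon^{-4})$ rounds and $O(m^{-1}\epsilon^{-8})$ samples per client. Their initial potential gap is at most $3\Delta$. This gives the following conclusion.

**Corollary 3.1.** *Under full participation, $(\epsilon,\epsilon_2)$-stationarity has round complexity $\tilde\Theta(\epsilon^{-4})$ for $\epsilon^2\le\epsilon_2\le\log^{-C}(1/\epsilon)$. Its per-client sample complexity is $\tilde\Theta(m^{-1}\epsilon^{-8})$ for $\epsilon^2\le\epsilon_2\le\epsilon$.*

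### 3.3 Proof Overview

The max player distributes mass over $N^2$ nodes, where $N\approx\epsilon^{-2}$. The algorithm discovers the nodes one at a time. There are three obstacles.

First, the gradient must point toward a maximizer without revealing distant nodes. We give each node many equally good routes and mask the edges that would reveal too much. Some short optimal route is never masked, and this is enough for one-point concavity.

Second, mass spread over many known nodes would normally have a small primal gradient. We arrange a direction of norm $O(\sqrt N)$ that lowers the payoff of all $N^2$ nodes at once. An approximately stationary point therefore carries little mass. A large reward for mass then forces a large dual residual, which proves Theorem 3.1.

Third, noise can conceal the next node only if this reward is small. Stationary points with little mass must then be made hard to find. We do this by activating an auxiliary game whenever the mass is small.

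## 4 CONCLUSION

FESS-GDA is optimal, up to logarithms, for $\epsilon$-stationarity of NC-1PC objectives. Its round complexity remains optimal for nearly constant dual tolerance. Our instances are high-dimensional, and we have not optimized the logarithms. The sample complexity for $\epsilon_2\gg\epsilon$ remains open, as does the case of mean-square smooth samples.

---

# Supplementary Material

Section A fixes notation, and Section B builds the auxiliary game. Sections C and D define and analyze the hard instances. Section E prepares them for clients and noise. Section F proves the theorems.

## A Notations

Let $L$ be a sufficiently large integer, and put
$$N=2^L,\qquad n=N^2,\qquad W=NL,\qquad h=L^3,\qquad\eta=L^{-4}.$$
The absolute constants $c,C$ may change between occurrences, and $\tilde O(a)$ means at most $L^Ca$. A *local query* reveals a function on an arbitrarily small neighborhood of a point.

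Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$\bar\psi=1-\psi,\qquad\omega(s)=\int_0^s\psi,\qquad\mathrm{cl}_a(z)=z-a\,\omega(\|z\|/a)\frac z{\|z\|}.$$
In any dimension, $\mathrm{cl}_a$ is 1-Lipschitz and is the identity for $\|z\|\le a$. Its norm is at most $2a$, and its second derivative is at most $C/a$.

## B A Game with Hidden Critical Points

Put $k=L^2$ in this section.

**Lemma B.1.** *There is a random smooth map $\Theta$ from $\mathbb R^k$ to its unit ball that is $C$-Lipschitz, is constant outside the ball of radius $2$, and has second derivative $\tilde O(1)$. With $N^5/4$ local queries, any algorithm finds $\alpha$ with $\|\Theta(\alpha)-\alpha\|\le1/100$ only with probability $o(1)$.*

**Proof.** Draw independent uniform unit vectors $\nu_1,\dots,\nu_J$, where $J=N^5$. For fixed $\alpha$ with $\|\alpha\|\le2$,
$$\Pr(|\langle\alpha,\nu_i\rangle|>0.01)\le2e^{-cL^2}.\tag{1}$$
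Thus all pairs satisfy $|\langle\nu_i,\nu_j\rangle|\le0.01$ with probability $1-o(1)$. If they do not, set $\Theta=0$.

Let $\gamma$ be the piecewise linear curve with $\gamma(i)=\nu_i$, constant outside $[1,J]$. Let $\delta(\alpha)$ be the distance to this curve. Put $s_i=(\langle\alpha,\nu_i\rangle-1/4)_+$ and $\theta=\sum_iis_i/\sum_is_i$.

If $\alpha$ is within $1/10$ of the segment $[\nu_i,\nu_{i+1}]$, then $\langle\alpha,\nu_i+\nu_{i+1}\rangle\ge0.8$, and all other $s_j$ vanish nearby. There, $\theta$ lies in $[i,i+1]$ and is locally $C$-Lipschitz. Hence
$$\Theta_0=\bar\psi(20\delta)\,\gamma\big(\theta+2-4\psi(40\delta)\big)+\psi(20\delta)\,\nu_1$$
is $C$-Lipschitz.

We claim that $\|\Theta_0(\alpha)-\alpha\|\ge1/40$ unless $\alpha$ is within $1/10$ of the last segment. Suppose that $\delta<1/40$, or that $1/20<\delta<1/10$ and $\theta>3$. Then $\Theta_0(\alpha)$ is a convex combination of vertices other than $\nu_i,\nu_{i+1}$, and testing against $\nu_i+\nu_{i+1}$ proves the claim. In every other case, $\delta\ge1/40$ and $\Theta_0(\alpha)$ lies on the curve.

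Obtain $\Theta$ by convolving $\Theta_0$ with a product mollifier on a cube of side $c/\sqrt k$. For small $c$, this changes values by at most $1/100$ and gives the derivative bounds.

Suppose that $\langle\alpha,\nu_i\rangle\le1/5$ for all $i>j$, or that $\|\alpha\|>2$. Near $\alpha$, the map $\Theta$ then agrees with the map built from $\nu_1,\dots,\nu_{j+2}$ alone. Simulate the algorithm by answering query $r$ with the map built from the first $2r$ vertices. In this simulation, query $r$ is independent of all $\nu_i$ with $i>2r-2$. By (1) and a union bound, with probability $1-o(1)$ the simulation agrees with the true run and its output is farther than $1/10$ from the last segment. ∎

**Lemma B.2.** *There is a random smooth function $P$ of $w=(x',y')$ with $0\le P\le N$, $\|\nabla P\|\le\sqrt N$ and $\|\nabla^2P\|=\tilde O(1)$. With $N^4$ local queries, any algorithm finds $w$ satisfying*
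$$\big\|\nabla\big(\tfrac12\|x'\|^2-\tfrac12\|y'\|^2-P(w)\big)\big\|\le\sqrt N/L^C\tag{2}$$
*only with probability $o(1)$.*

**Proof.** Take variables $\alpha_{ij},\beta_{ij}\in\mathbb R^k$ for $i\in[k]$ and integers $|j|\le k^5$. Put $C_1=2\,\mathrm{Lip}(\Theta)+2$ and
$$r_i=2\psi\Big(2\sum_j\|\beta_{ij}\|^2\Big)-1,\qquad t_i=\psi\big(\tfrac32+k(\Theta(r)-r)_i\big),$$
$$G=\sum_{i,j}\Big[t_i\langle\Theta(\alpha_{ij}),\mathrm{cl}_1(\beta_{ij})\rangle+\frac j{800}\|\mathrm{cl}_{C_1}(\beta_{ij})\|^2\Big].$$
Suppose the gradient of $G-\langle\alpha,\beta\rangle$ has norm at most $1/400$, and no $\alpha_{ij}$ solves the problem of Lemma B.1. We show that $r$ solves it.

The gradient in $\alpha_{ij}$ is $-\beta_{ij}+t_iD\Theta(\alpha_{ij})^\top\mathrm{cl}_1(\beta_{ij})$. Hence $\|\beta_{ij}\|<C_1$. Moreover, the $\beta_{ij}$ with $t_i=0$ or $\|\alpha_{ij}\|>2$ have joint norm at most $1/400$. In particular, $t_i=0$ implies $r_i=-1$.

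The gradient in $\beta_{ij}$ is
$$-\alpha_{ij}+t_iD\mathrm{cl}_1(\beta_{ij})\Theta(\alpha_{ij})+(j/400+\lambda_i)\beta_{ij}.\tag{3}$$
Here $\lambda_i$ comes from differentiating through $r_i$, and $|\lambda_i|\le Ck\sum_{i',j}\|\beta_{i'j}\|$.

If $\|\alpha_{ij}\|\le2$, then (3) gives $\|\beta_{ij}\|\le\min\{C_1,4/|j/400+\lambda_i|\}$. Therefore $\sum_j\|\beta_{ij}\|^2\le C$. By Cauchy–Schwarz, $|\lambda_i|\le Ck^{4.5}\le k^5/400$. So some $j$ satisfies $|j/400+\lambda_i|\le1/400$.

If $t_i=1$ and $\|\beta_{ij}\|\le1$ for this $j$, then (3) makes $\alpha_{ij}$ a solution. Thus $t_i=1$ implies $r_i=1$. Since $|\Theta_i|\le1$, the two implications exclude $|(\Theta(r)-r)_i|\ge1/(2k)$. Hence $r$ is a solution.

Now substitute $\alpha=(x'+y')/(\sqrt2\rho)$ and $\beta=(y'-x')/(\sqrt2\rho)$, and set $P=\rho^2(\sup G-G)$. The function $G$ and its first two derivatives are $\tilde O(1)$, so $\rho=\sqrt N/L^C$ gives the stated bounds. One query to $P$ takes $\tilde O(1)$ queries to $\Theta$. ∎

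## C The Hard Instances

We use two choices of a reward $B$ and a set $\mathcal K$ of entry nodes:

- **Instance R**, for rounds: $B=W$ and $\mathcal K=\{1\}$.
- **Instance S**, for samples: $B=16$ and $\mathcal K=[n]$.

**Heights.** The nodes $1,\dots,n$ form $N$ consecutive stages of length $N$. For $x\in\mathbb R^n$, put $u_j=x_j/\sqrt N$ if $N$ divides $j$, and $u_j=x_j$ otherwise. Write $\xi_t=u_{tN}$.

Let $\phi(s)=(40+\mathrm{cl}_2(s))\bar\psi(s/4)$. This nonnegative function equals $40+s$ on $[-2,2]$, is at least $36$ for $s\le4$, and vanishes for $s\ge8$. Stage $t$ and each node $j$ in it have heights
$$H_t=\sum_{s<t}\phi(\xi_s)+\sum_{s\ge t}\omega(\xi_s)\ge0,\qquad v_j=H_t+u_j+j/n.$$
Write $v_{\min}=\min_jv_j$. For $i<j$,
$$v_i-v_j=u_i-u_j-\frac{j-i}n+\sum_{i\le tN<j}(\omega-\phi)(\xi_t).\tag{4}$$

**Edges.** The vector $y$ has one coordinate for each of the following edges.

| Edge $e$ | Slope $b_e(x)$ | Block |
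|---|---|---|
| start | $-H_1$ | $1$ |
| step $t$, for $t<N$ | $\sqrt N(\omega-\phi)(\xi_t)$ | $tN$ |
| entry at $k\in\mathcal K$ | $-u_k-k/n$ | $k$ |
| bonus at $k\in\mathcal K$ | $0$ | $k$ |
| jump $(i,j)$, where $j-i$ is a power of two dividing $i$ | $v_i-v_j$ | $j$ |

Jumps of length one are called *unit* jumps.

A *route* begins with the start and the first $t-1$ steps. It may then take an entry at some $k$ in stage $t$. If it does, it may take the bonus at $k$, and then at most $h$ consecutive jumps from $k$. The empty route is also allowed, so every prefix of a route is a route.

The vector $c_\pi$ of a route $\pi$ equals $N^{-1/2}$ on its steps, $1$ on its other edges, and $0$ elsewhere. Thus $\|c_\pi\|\le L^2$. For a nonempty route, $\langle c_\pi,b\rangle$ is minus the height of the stage or node where it ends. Let $Q=W\,\mathrm{conv}\{c_\pi\}$. The *mass* $\mu(q)\in[0,W]$ is the sum of the bonus coordinates of $q$.

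**Masks.** For $q\in Q$, write $s_e=\eta q_e$. Put $\Omega_j=\sum_{tN\ge j}\omega(\xi_t)$. For a jump $e=(i,j)$, define
$$R_e=\big\|\big(y_e,\ \Omega_j,\ (u_k)_{k\ge j},\ ((y_{e'})_+)_{e'}\big)\big\|_{4L},\qquad Z_e=y_e-u_j-\sum_{i\le tN<j}\mathrm{cl}_{s_e/N}(\xi_t),$$
where $e'$ ranges over the jumps starting at or after $j$. For the bonus $e$ at $k\ge2$, with corresponding entry $\hat e$, define
$$R_e=\|(y_e,y_{\hat e},u_{k-1},u_k)\|_{4L},\qquad Z_e=y_e+y_{\hat e}-u_k.$$
In both cases set
$$E_e=q_e\,\bar\psi(R_e/s_e)\,(Z_e+6s_e),$$
with an extra factor $\psi(s_e/B)$ for unit jumps. Set $E_e=0$ when $q_e=0$, and let $E=\sum_eE_e$.

Such an edge is *masked* if $R_e<2s_e$ and, for a unit jump, also $s_e>B$. No other edge is ever masked.

**The objective.** Define
$$S(x)=\sum_t\bar\psi(H_t),\qquad\chi(\mu)=B\Big(\mu-\frac{\mu^2}{4W}\Big),$$
$$\rho(q)=\langle q,b(x)\rangle+\chi(\mu(q))-S(x)\,\bar\psi(4\mu(q)/W)\,P(w),$$
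$$g(x,y,w)=\max_{q\in Q}\Big\{\rho(q)-\tfrac12\|q-y\|^2-E\Big\}.\tag{5}$$
With $\xi_{N+1}=0$ and a large constant $C_0$, let
$$\Gamma(x)=C_0W\sum_{t=1}^N\Big[\omega(-\xi_t)-(16+\mathrm{cl}_8(\xi_t))\big(\psi(2\xi_t)+\psi(2\xi_{t+1})\big)\Big].$$
For an additional dual vector $a\in\mathbb R^n$, with $a_0=a_{n+1}=0$, let
$$A(a)=\frac{a_1}4+\sum_{j=1}^{n+1}\int_0^{(a_{j-1}+a_j)/2}\mathrm{cl}_1(s)\,ds.$$
Finally,
$$F=g+\tfrac12\|y\|^2+\Gamma+A,\qquad f^\circ=F+\tfrac12\|x'\|^2-\tfrac12\|(y,a,y')\|^2.$$
The min variables are $(x,x')$, and the max variables are $\mathbf y=(y,a,y')$.

Block $z_j$ consists of $x_j$, $a_j$ and the edges assigned to $j$ in the table. The map $\Pi_j$ sets all blocks after $j$ to zero and leaves $w$ unchanged.

## D Properties of the Instances

**Lemma D.1.** *We have $E_e\ge0$, and $E_e$ and its gradient vanish unless $e$ is masked. Moreover:*

1. *The quantities $E_e$, $|q_e\partial_{q_e}E_e|$ and $|\langle\nabla_yE_e,y\rangle|$ are at most $C\eta q_e^2$. Also $|\partial_{q_e}^2E_e|\le C\eta$.*
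2. *$E_e$ is $\tilde O(1)$-smooth, and $\|\nabla E_e\|\le Cq_e$.*
3. *If every $u_j$ moves at speed at most one and at most two $\xi_t$ move, then $E_e$ changes at rate at most $Cq_e$.*
4. *For a jump $e$, the function $E_e$ is nonincreasing in each $y_{e'}$ with $e'\ne e$.*

**Proof.** When $R_e\le2s_e$, we have $|Z_e|\le6s_e$. This gives nonnegativity and part 4.

In dimension at most $2^{4L}$, the $\ell_{4L}$ norm $R$ has $\|\nabla R\|_1\le2$ and $\|\nabla^2R\|\le4L/R$. The cutoff has nonzero derivatives only when $s_e\le R_e\le2s_e$. As a function of $(s_e,x,y)$, the term $Z_e$ has first derivative $O(1)$ and second derivative $O(1/s_e)$. Indeed, it contains at most $N$ clips, and $\xi_t=x_{tN}/\sqrt N$. Likewise, $\|\nabla\Omega_j\|\le1$ and $\|\nabla^2\Omega_j\|\le C/N$.

Parts 1–3 now follow from the product rule, using $q_e\le W$ and $0\le\langle\nabla_yR_e,y\rangle\le R_e$. ∎

If $H_t\le2$, then $\xi_t\le4$, so $H_{t'}\ge36$ for every $t'>t$. Hence at most one term of $S$ is nonzero, and
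$$S>0\quad\Longrightarrow\quad v_{\min}\le7.\tag{6}$$
Since $P\le W/L$, the last two terms of $\rho$ form a $B/(4W)$-strongly concave function of $\mu$, with derivative in $[B/2,2B]$. By Lemma D.1, problem (5) is strongly concave. From now on, $q$ denotes its maximizer. Danskin's theorem gives
$$\nabla_yg=q-y-\nabla_yE.$$

Fix a representation of $q$ as a mixture of routes, and call the routes with positive weight *used*. Put $\tilde q=q+\nabla_qE$, so that $\tilde q\ge q/2$. First-order optimality says that
$$\text{every used route maximizes }\langle c_\pi,\nabla\rho(q)+y-\tilde q\rangle.\tag{7}$$
In particular, every suffix of a used route contributes nonnegatively to (7).

**Lemma D.2.** *At most $CL^2$ jumps are masked, and a masked bonus has $q_e\le80$. For each $x$ there is a route $\pi^*$ that contains a bonus, ends at height $v_{\min}$, and has no masked edge for any $(y,w)$.*

**Proof.** Let $\bar u_j=\max\{\Omega_j,\max_{k\ge j}|u_k|\}$, which is nonincreasing in $j$. By (4), $b_{(i,j)}\le3\bar u_i-1/n$. Call the jump $(i,j)$ *steep* if
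$$\bar u_i>2\bar u_j,\qquad\bar u_i>1/(3n),\qquad\bar u_j\le W.$$
Steepness depends only on $x$. Jumps of one length have disjoint interiors, and $\bar u$ halves across a steep jump. So there are $O(L)$ steep jumps of each length, and $O(L^2)$ in total.

Suppose $e=(i,j)$ is masked. Apply (7) to the suffix, starting at $e$, of a used route. This gives $q_e/2\le b_e+(4h+1)R_e$, and hence $b_e\ge q_e/4$. Since $\bar u_j\le R_e<2\eta q_e$, the jump is steep.

Only Instance S has masked bonuses. Removing a bonus $e$ from a used route shows that $q_e/2\le y_e+2B$. If $e$ is masked, it follows that $q_e\le80$ and $R_e<1$.

Let $j^*$ minimize $v_j$. We choose the entry $k$ of $\pi^*$ as follows.

- In Instance R, take $k=1$. No unit jump is masked, because $s_e\le\eta W<B$.
- In Instance S, take the largest $k\le j^*$ such that $k=1$ or $\max\{|u_{k-1}|,|u_k|\}\ge1$. Its bonus is never masked. Unit jumps between $k$ and $j^*$ have slope at most $2$. They are never masked, since that would require $b_e>B/(4\eta)$.

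Decompose $[k,j^*]$ into $O(L)$ dyadic jumps, and repeatedly halve every steep non-unit jump. There are $O(L^2)$ splits, so at most $h$ jumps result. ∎

**Lemma D.3 (One-point concavity).** *Let $a_j^*=1-j/(n+1)$ and $\delta=\|a-a^*\|^2/(2(n+1)^2)$. For each $(x,x')$ there is $\mathbf y^*=(y^*,a^*,0)$ of norm $\tilde O(N)$ such that, for all $\mathbf y$,*
$$f^\circ(\mathbf y)+\delta\le f^\circ(\mathbf y^*)\le f^\circ(\mathbf y)+\langle\nabla_{\mathbf y}f^\circ(\mathbf y),\mathbf y^*-\mathbf y\rangle-\delta.$$

**Proof.** Let $\mu^*$ maximize $\chi(\mu)-\mu v_{\min}$ on $[0,W]$, with value $\varphi$. Set $y^*=\mu^*c_{\pi^*}$.

Stage heights are nonnegative and $\chi$ is increasing, so $\rho\le\varphi$ on $Q$. Hence $g\le\varphi$. If $S>0$, then (6) and $\chi'\ge8$ give $\mu^*=W$. Thus $\rho(y^*)=\varphi$ for every $w$. No edge is masked when $q=y$, so $g(x,y^*,w)=\varphi$.

Lemmas D.1 and D.2 give $\langle\nabla_qE,y^*\rangle=0$ and $\langle\nabla_yE,y^*\rangle\le0$. Optimality of $q$ gives
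$$\langle q-y,y^*-q\rangle\ge\langle\nabla\rho(q)-\nabla_qE,y^*-q\rangle.$$
Combining these facts,
$$\begin{aligned}g+\langle\nabla_yg,y^*-y\rangle\ge{}&\rho(q)+\langle\nabla\rho(q),y^*-q\rangle+\tfrac12\|q-y\|^2\\&-E+\langle\nabla_qE,q\rangle+\langle\nabla_yE,y\rangle.\end{aligned}$$
A masked edge has $q_e\le2|q_e-y_e|$. By Lemma D.1, the second line is therefore at least $-C\eta\|q-y\|^2$. Strong concavity in $\mu$ now gives
$$g+\langle\nabla_yg,y^*-y\rangle\ge\varphi+\frac B{8W}(\mu(q)-\mu^*)^2.\tag{8}$$

The variable $y'$ adds $\frac12\|y'\|^2-\langle\nabla_{y'}g,y'\rangle\ge-\frac12\|\nabla_{y'}g\|^2$ to the left side. This loss is at most $N/2$. It is nonzero only if $S>0$ and $\mu(q)\le W/2$. In that case the last term of (8) is at least $W/2$, which covers it.

Finally, let $\mathsf D$ be the tridiagonal matrix with entries $(-1,2,-1)$. The Hessian of $A-\frac12\|a\|^2$ is at most $-\mathsf D/4\preceq-(n+1)^{-2}I$, and its gradient vanishes at $a^*$. This supplies $\delta$ in both inequalities. ∎

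**Lemma D.4 (Regularity).** *The function $F$ is $\tilde O(1)$-smooth, and $\|\nabla F\|=\tilde O(N)$. If $\|y\|\le N^{1.1}$, then $\langle\nabla_xF,x\rangle\ge-N^3$.*

**Proof.** Fix two points. Delete from (5) the terms $E_e$ of jumps that are masked at neither point. This changes neither the maximizer nor the gradient at these points. Only $O(L^2)$ jump terms remain, and each variable occurs in at most two bonus terms.

Next, $\|Db\|=\tilde O(1)$. Indeed, for jumps of one length, the sums in (4) involve disjoint sets of at most $N$ variables, each with derivative $O(N^{-1/2})$. The other edges are immediate. The Hessian of $\langle q,b\rangle$ in $x$ is diagonal, with entries $O(W/N)$.

Each $H_t$ is nonnegative with bounded Hessian in $\xi$, so $\|\nabla_\xi H_t\|^2\le CH_t$. Hence $\|\nabla S\|\le C/\sqrt N$ and $\|\nabla^2S\|\le C/N$.

Give $q$ the norm $(\|q\|^2+\mu(q)^2/N)^{1/2}$. By these bounds, the reduced objective in (5) is jointly $\tilde O(1)$-smooth and $c/L$-strongly concave in $q$. For Instance R, we use here that $\mu$ is a single coordinate. Adding the optimality conditions at the two points shows that $q$ is $\tilde O(1)$-Lipschitz. Danskin's formula then gives the same for $\nabla g$.

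The gradient bound follows from $\|q\|\le WL^2$ and Lemma D.1. The terms $\Gamma$ and $A$ satisfy both bounds directly.

For the last claim, $\omega$ and $\phi$ are affine outside a bounded interval. Thus $\langle\nabla_x\langle q,b\rangle,x\rangle\ge\langle q,b\rangle-CWN$. Comparing $q$ with $0$ in (5) gives $\langle q,b\rangle\ge-\frac12\|y\|^2-BW-N$. Also $|\langle\nabla_xE_e,x\rangle|\le Cq_e(s_e+N)$. The contributions of $E$, $SP$ and $\Gamma$ are therefore at least $-\tilde O(N^2)$. ∎

**Lemma D.5 (Chain property).** *Let $1\le j<n$ and $z=\Pi_jz$. Then $\nabla F$ vanishes in all blocks after $j+1$, and its norm in block $j+1$ is $\tilde O(B)$.*

**Proof.** Call the blocks after $j$ *hidden*. We apply (7) three times.

- A jump starting after $j$ has $q_e=0$, because it and all later jumps have negative slope.
- A hidden step has $q_e=0$. It contributes $-40$, while a later bonus contributes at most $32$ in Instance S and does not exist in Instance R.
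- A used route with a hidden entry takes its bonus, because the entry has negative slope. So these two coordinates of $q$ are equal.

The hidden part of $\nabla(g+\frac12\|y\|^2)$ is that of $\sum_eq_e\nabla(y_e+b_e)-\nabla E$, since $S$ is flat in the hidden variables. Edges that are not hidden contribute nothing, because $\omega'(0)=0$ and the $\ell_{4L}$ norm has zero derivative in a zero entry.

Consider a hidden jump with $q_e>0$. It has $R_e=0$, and the hidden parts of $\nabla Z_e$ and $\nabla(y_e+b_e)$ agree. Its contribution therefore cancels. The only exception is the unit jump $(j,j+1)$ when $q_e<2B/\eta$.

The same cancellation holds for an entry and its bonus at any $k\ge j+2$. At $k=j+1$, their common value is at most $4B$ by (7). Both exceptions affect only block $j+1$, and they contribute $\tilde O(B)$.

Finally, $\Gamma$ has no hidden gradient, and $A$ contributes at most $1$, in the coordinate $a_{j+1}$. ∎

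**Lemma D.6 (Approximate stationary points).** *Suppose that*
$$\xi_N\le8,\qquad\|\nabla_xF\|\le\sqrt N,\qquad G:=\|\nabla_yg\|\le N/L^5.$$
*This is impossible in Instance R. In Instance S, it implies $\nabla_wF=-\nabla P$.*

**Proof.** *Step 1: the dual residual controls the masks.* Let $s$ be the largest $q_e$ on a masked edge, or zero if there is none. For a used route $\pi$, (7) gives
$$\langle c_{\pi^*}-c_\pi,\nabla\rho\rangle\le\langle c_{\pi^*},q-y\rangle-\langle c_\pi,\tilde q-y\rangle.$$
On $\pi^*$ we have $q-y\le\nabla_yg$ coordinatewise. If an edge is masked, or $\nabla_yE$ is nonzero on it, then its $y$-coordinate is at most $2\eta s$. On all other edges, $\tilde q-y=\nabla_yg$. Since $2\eta(h+2)\le1/4$, we obtain
$$\langle c_{\pi^*}-c_\pi,\nabla\rho\rangle+\frac12\sum_{e\in\pi\text{ masked}}q_e\le2L^2G+\frac s4.\tag{9}$$
The first term is nonnegative if $\pi$ has an entry. Choosing $\pi$ through an edge attaining $s$ gives $s\le8L^2G$. Thus the masked jumps have total $q$ at most $CN$.

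*Step 2: the stages are ordered.* By Step 1 and Lemma D.1(3), $|\partial_{\xi_t}g|\le CW$, with $C$ independent of $C_0$. We always have $\partial_{\xi_t}\Gamma\le0$. This derivative is at most $-C_0W$ if $\xi_t\le-2$, or if $\xi_t\le8$ and $\max\{\xi_t,\xi_{t+1}\}\ge1$.

Since $|\partial_{\xi_t}F|\le N$, a large $C_0$ excludes both cases. Hence there is a stage $t$ such that
$$\xi_i>8\quad(i<t),\qquad-2<\xi_i<1\quad(i\ge t).$$
It follows that $H_t=0$, that $S=1$ nearby, and that $v_{\min}\le2$.

*Step 3: the mass is small.* Let $d$ be the direction that raises every $u_j$ in stage $t$ at unit rate, and also raises $\xi_{t-1}$ at unit rate if $t>1$. Then $\|d\|\le\sqrt{3N}$.

Along $d$, every node height rises at unit rate. Earlier stages rise through $\omega(\xi_{t-1})$, and later stages rise through $\phi(\xi_t)$. Stage heights do not fall. Therefore $\partial_d\langle q,b\rangle\le-\mu(q)$.

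Also $\partial_d\Gamma\le0$. At most $N+2$ bonus terms change, so Lemmas D.1 and D.2 and Step 1 give $|\partial_dE|\le CN$. Consequently
$$-\sqrt3N\le\partial_dF\le-\mu(q)+CN,$$
and $\mu(q)\le CN<W/4$. This proves the claim for Instance S.

In Instance R, some used route $\pi$ must then lack the bonus. It satisfies $\langle c_\pi,\nabla\rho\rangle\le\max\{0,-v_{\min}\}$. Now (9) gives $W/2-2\le4L^2G$, a contradiction. ∎

## E Splitting the Chain

Put $\tau=N^{-10}$ and $\tau_0=\tau/\sqrt{\dim z}$. Let $\mathcal H_j$ be the open set where every coordinate in the blocks after $j$ has absolute value below $\tau_0$.

**Lemma E.1.** *There are functions $\tilde F,\Lambda_3,\dots,\Lambda_n$ with the following properties.*

1. *$\tilde F$ is $\tilde O(1)$-smooth. Its value and gradient differ from those of $F$ by $\tilde O(\tau)$. It equals $F$ where $|a_n|>20\tau$.*
2. *Every sum of distinct $\Lambda_k$ is $\tilde O(1)$-smooth and has gradient $\tilde O(B)$.*
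3. *Let $2\le j<n$. On $\mathcal H_j$, the function $\Lambda_{j+1}$ depends only on $w$ and the first $j+1$ blocks. The function $\tilde F-\Lambda_{j+1}$ and all other $\Lambda_k$ depend only on $w$ and the first $j$ blocks.*

**Proof.** Let $r_k^2=\tau^2+\sum(|s|-\tau_0)_+^2$, summed over the coordinates $s$ of $z_{\ge k}$. Then $\|z_{\ge k}\|\le2r_k$ and $\|\nabla r_k\|\le1$. Also, $\nabla r_k$ is locally $C/r_k$-Lipschitz.

Let $\mathcal T$ multiply each block $k\ge3$ by $\psi(r_{k-1}/(4\tau))$, and set $\tilde F=F\circ\mathcal T$.

Let $k\ge3$ be the first index with $r_{k-1}\le8\tau$. If there is none, as when $|a_n|>20\tau$, then $\mathcal T$ is locally the identity. Otherwise, $\mathcal T$ locally changes only blocks $k$ and later, and $\|z_{\ge k-1}\|\le16\tau$. Thus $\|D\mathcal T\|\le C$, and $D\mathcal T$ is locally $C/\tau$-Lipschitz. Lemma D.5 at $\Pi_{k-2}\mathcal Tz$, together with smoothness, gives $\|\nabla_{\ge k}F(\mathcal Tz)\|=\tilde O(\tau)$. The chain rule proves part 1.

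Define
$$\Lambda_k=\psi\Big(\frac{\mathrm{cl}_B(r_{k-1})}{2r_k}\Big)\big[\tilde F(\Pi_kz)-\tilde F(\Pi_{k-1}z)\big].$$
Put $\beta_k=\min\{B,r_{k-1}\}$. On the support of the first factor, $r_k\le\beta_k$ and $r_k\le r_{k-1}/2$. Since $r_k\ge\tau$, each point lies in only $O(L)$ such supports.

On this support, Lemma D.5 and smoothness bound the bracket by $\tilde O(\beta_k^2)$ and its gradient by $\tilde O(\beta_k)$. The first factor has first derivative $O(\beta_k^{-1})$ and, almost everywhere, second derivative $O(\beta_k^{-2})$. This proves part 2.

On $\mathcal H_j$, every $r_k$ depends only on the first $j$ blocks, and $r_{j+1}=\tau$. Hence $\tilde F=\tilde F\circ\Pi_{j+1}$, and $\Lambda_k=0$ for $k\ge j+2$. If $r_j\le4\tau$, the bracket of $\Lambda_{j+1}$ vanishes. Otherwise its first factor is one. In both cases $\tilde F-\Lambda_{j+1}=\tilde F\circ\Pi_j$, which proves part 3. ∎

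## F Proofs of Theorems 3.1 and 3.2

**Rotation.** Choose $\ell=L^C$ larger than all the polylogarithmic factors above. Let $U,V$ be independent uniformly random matrices with $d$ rows and orthonormal columns. For $\bar x,\bar y\in\mathbb R^d$, substitute
$$x=U^\top\mathrm{cl}_{N^5}(\bar x),\qquad(y,a)=V^\top\bar y,$$
and define
$$f=\tilde F+\frac{\|\bar x\|^2}{2N^3}+\tfrac12\|x'\|^2-\tfrac12\|(\bar y,y')\|^2.\tag{10}$$
The dual variable $(\bar y,y')$ ranges over the ball $Y$ of radius $\ell N$.

The function $f$ is $\ell$-smooth, and its dual gradient is at most $2\ell N$. Its gap is at most $\ell N^2$, because $g\le BW$, $g(x,0,w)\ge-N$, $\Gamma(0)=0$, $\Gamma\ge-CWN$ and $A-\frac12\|a\|^2\le1$.

The function $f$ also satisfies Assumption 2.3. Wherever $|a_n|\le20\tau$, Lemma D.3 has $\delta\ge cN^{-8}$. This exceeds the error $\tilde O(\tau\ell N)$ caused by replacing $F$ with $\tilde F$. Elsewhere, including at $\mathbf y^*$, the two functions agree. Directions orthogonal to $V$ contribute only a concave quadratic.

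**Stationary points.** Suppose that a point with $|x_n|\le1$ is $(\sqrt N/\ell,N/\ell)$-stationary for (10), with smoothness parameter $\ell$.

The dual gradient step is a convex combination of the current dual point and a vector of norm at most $\ell N$. The projection is therefore inactive, and the dual residual equals the dual gradient norm.

If $\|\bar x\|\ge N^5$, the quadratic term has gradient at least $N^2$, which the other terms cannot cancel. So the clip is inactive, and
$$\|\nabla_xF+N^{-3}x\|\le\epsilon':=\sqrt N/\ell+1.$$
Taking the inner product with $x$ and using Lemma D.4 gives $N^{-3}\|x\|^2-N^3\le\epsilon'\|x\|$. Hence $N^{-3}\|x\|\le\epsilon'+1$ and $\|\nabla_xF\|\le\sqrt N$. Lemma D.6 now yields two facts.

- **(R)** In Instance R, no point with $|x_n|\le1$ is $(\sqrt N/\ell,N/\ell)$-stationary.
- **(S)** In Instance S, every $\sqrt N/\ell$-stationary point with $|x_n|\le1$ satisfies (2).

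**Clients and samples.** In Instance R with $M\ge2$, let $M_i\ge M/3$ be the number of clients with the same parity as $i$. Client $i$ receives (10) with $\tilde F$ replaced by
$$\tilde F-\sum_k\Lambda_k+\frac M{M_i}\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\Lambda_k.$$
These functions average to $f$. By Lemma E.1, they are $\ell$-smooth and have heterogeneity at most $\ell N$. If $M=1$, the client receives $f$.

In Instance S, every client has objective $f$. A sample replaces $\tilde F$ by
$$\tilde F+(N^2\zeta-1)\sum_k\Lambda_k,\qquad\zeta\sim\mathrm{Bernoulli}(N^{-2}).$$
Its gradient is unbiased, with variance at most $\ell^2N^2$.

**Progress.** Give each client the initial *level* $2$. A query at level $j$ raises that client's level to $j+1$ in exactly these cases:

- in Instance R, if $M=1$ or the client has the parity of $j+1$;
- in Instance S, if $\zeta=1$.

Communication replaces all levels by their maximum. Levels do not depend on $U$ or $V$.

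In Instance R, the maximum level rises by at most one per round, or per query if $M=1$. It stays below $n$ for $n/2$ rounds or queries, respectively. In Instance S, suppose $mKT\le N^4/10$. The expected number of successful samples is at most $n/10$. By Markov's inequality, the final level is below $n$ with probability at least $0.89$.

Condition on $P$, the seed, the participating sets and the samples, and suppose the final level is below $n$. Simulate the algorithm as follows. If a query leaves its client at level $k$, answer it with the non-quadratic part of the sample function composed with $\Pi_k$. By induction, a point produced at level $j$ then depends only on the columns of $U,V$ in the first $j$ blocks.

Given those columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-\dim z$. Both $\mathrm{cl}_{N^5}(\bar x)$ and $\bar y$ have norm at most $2N^5$. By Chebyshev's inequality, every query and the output lie in the set $\mathcal H_j$ for their level, except with probability at most
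$$\frac{4N^{10}(mKT+1)\dim z}{\tau_0^2\,(d-\dim z)}.$$
Choose $d$ so that this is below $0.01$. Outside this event, Lemma E.1(3) shows that the simulation equals the true run. Its output has $|x_n|<1$.

In Instance R, fact (R) shows that this output is not stationary. In Instance S, each oracle call can be answered with one local query to $P$. By Lemma B.2, the output satisfies (2) only with probability $o(1)$, so fact (S) applies. In both cases the algorithm fails with probability at least $3/4$. Averaging gives a fixed choice of $(U,V,P)$ with this property.

**Scaling.** Replace every objective and sample function $f(\cdot)$ by
$$\frac l{\ell^5N^2}\,f(\ell^2N\,\cdot),$$
and shrink $Y$ by the factor $\ell^2N$. Gradients are multiplied by $l/(\ell^3N)$, and the smoothness constant becomes $l$. The other parameters have the following bounds.

| Diameter | Gap | Dual gradient | Heterogeneity | Variance |
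|---|---|---|---|---|
| $2/\ell$ | $l/\ell^4$ | $2l/\ell^2$ | $l/\ell^2$ | $l^2/\ell^4$ |

Assumptions 2.1–2.3 therefore hold for large $L$. The tolerances $\sqrt N/\ell$ and $N/\ell$ become $l/(\ell^4\sqrt N)$ and $l/\ell^4$.

Choose the largest $L$ with $l/(\ell^4\sqrt N)\ge\epsilon$. Then $L=O(\log(1/\epsilon))$, $N\ge\epsilon^{-2}\log^{-C}(1/\epsilon)$ and $l/\ell^4\ge\log^{-C}(1/\epsilon)$. The bound of $N^2/2$ rounds or queries proves Theorem 3.1. The bound of $N^4/10$ samples proves Theorem 3.2. ∎
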